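# Convex Liapunov Functions and the Convergence of Relaxed Iteration Schemes in the Plane

Claude

*Autonomous unpublished manuscript*

Let $f$ be a $C^1$ map of the plane with a fixed point, and let the eigenvalues of $f'(x)$ have modulus less than one at every point. We prove that the iteration $x_{k+1}=(1-\alpha)x_k+\alpha f(x_k)$ converges from every starting point if $0<\alpha\le 1/2$, and that the bound $1/2$ cannot be raised. The proof produces a smooth convex Liapunov function, which for $\alpha<1/2$ is defined on the whole plane. The same method shows that every planar $C^1$ vector field with an equilibrium and an everywhere Hurwitz Jacobian has a global smooth convex Liapunov function.

## INTRODUCTION

Argyros and Szidarovszky [3] derive the convergence of nonstationary and multistep iteration schemes from Liapunov functions, and then look for conditions that can be checked on the derivative. They obtain global convergence from a bound on the *norm* of $f'$, extending a result of Wu and Brown [15]. From a bound on the *spectral radius* $\rho$ they obtain only local convergence.

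LaSalle [11] asked whether the condition
$$f(0)=0,\qquad \rho(f'(x))<1\quad\text{for all }x \tag{L}$$
forces all iterates of $f$ to converge. In the plane the answer is negative, by an example of Szlenk reported in [6], and even horseshoes occur [1, 16]. Positive answers are known for polynomial and triangular maps [6] and for certain embeddings [2]. The analogous Markus–Yamabe conjecture for differential equations is true in the plane [7–9] and false in higher dimensions [5].

We show that in the plane (L) does imply global convergence once the iteration is averaged in the manner of Krasnoselskii [10] and Mann [12]. The usual theory of such schemes assumes that $f$ is nonexpansive. Here $f$ is any $C^1$ map satisfying (L). It need not be Lipschitz, and $\rho(f')$ need not be bounded away from one.

The reason for convergence is that, for $0<\alpha\le1/2$, the map $(1-\alpha)I+\alpha f$ has a *convex* Liapunov function on the convex hull of its range. This hull is the whole plane if $\alpha<1/2$. Because of convexity, the same function controls schemes with variable steps and unbounded memory. We also obtain convex Liapunov functions for all planar Markus–Yamabe systems. It follows that their global stability survives backward Euler discretization with any step size, and diffusive coupling of any number of identical copies.

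Section 1 proves two geometric theorems, which restrict the convex sets that a field can point into at their extreme points. Section 2 constructs the Liapunov functions, derives the convergence results, and shows that both $\alpha\le1/2$ and dimension two are needed.

The only deep result that we use is the planar Markus–Yamabe theorem. Flux arguments in this subject go back to Olech [14], our use of resolvents follows Minty [13], and iterated convex hulls were used for linear systems by Brayton and Tong [4].

## 1

### 1.1. *Positive Fields and Admissible Pairs*

Let $D$ be the closed unit disc, and let $\mathbb R_+=[0,\infty)$. Write
$$x\wedge y=x_1y_2-x_2y_1,\qquad e_\theta=(\cos\theta,\sin\theta),\qquad n_\theta=e_{\theta-\pi/2}.$$
Thus $e_\theta\wedge x=-n_\theta\cdot x$, and this number is positive when $x$ points to the left of $e_\theta$.

DEFINITION 1.1. A $C^1$ map $F:\mathbb R^2\to\mathbb R^2$ is a *positive field* if, for every $x$, the eigenvalues of $F'(x)$ have positive real parts.

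The theorem of Feßler, Glutsyuk, and Gutierrez [7–9] can be stated as follows. *If $F$ is a positive field and $a\in\mathbb R^2$, then every solution of $\dot x=F(a)-F(x)$ exists for all positive times and tends to $a$.* In particular, positive fields are injective.

LEMMA 1.1. *If $F$ is a positive field and $t>0$, then $F+tI$ is a diffeomorphism of $\mathbb R^2$ onto itself.*

*Proof.* The map $G=F+tI$ is an injective local diffeomorphism, so it is enough to show that it is proper. Suppose that $|x_k|\to\infty$, $G(x_k)\to p$, and $x_k/|x_k|\to e$.

We claim that $G$ omits the line $p+\mathbb Re$. If $G(a)=p+\lambda e$, put $\tau_k=\lambda/|x_k|$. Then $\tau_k\to0$ and $G(x_k)+\tau_kx_k\to G(a)$. The implicit function theorem gives $a_k\to a$ with
$$G(a_k)+\tau_ka_k=G(x_k)+\tau_kx_k.$$
For large $k$ this contradicts the injectivity of the positive field $G+\tau_kI$.

The range of $G$ therefore lies in a half-plane, say $n\cdot G\ge-C$. Along the solutions of $\dot x=F(0)-F(x)$ we get $n\cdot\dot x\le t\,n\cdot x+C'$. If $n\cdot x$ is sufficiently negative initially, it decreases forever. Such a solution cannot tend to $0$, a contradiction. ∎

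DEFINITION 1.2. A pair $(P,N)$ of $C^1$ maps of the plane is *admissible* if $H_s=(1-s)P+sN$ is an injective local diffeomorphism for $0\le s\le1$, and is onto for $0<s<1$.

An admissible pair has the following two properties:

(P$_1$) If $\xi\ne\xi'$, then $P\xi-P\xi'$ and $N\xi-N\xi'$ are nonzero and do not have opposite directions;

(P$_2$) The solution $\xi$ of $H_s\xi=y$ depends continuously on $(s,y)$ wherever it exists.

The first restates injectivity. The second follows from uniqueness and the implicit function theorem.

DEFINITION 1.3. Let $e$ be a unit vector. A point $\xi$ is an *$e$-predecessor* of $a$ if $N\xi$ is a positive multiple of $e$ and $a-P\xi\in\mathbb R_+e$.

An $e$-predecessor of $a$ is also an $e$-predecessor of every point of $a+\mathbb R_+e$.

LEMMA 1.2. *Let $(P,N)$ be admissible, with $N(0)=0$. Put $o=P(0)$ and $\sigma(z)=(Pz-o)\wedge Nz$.*

(a) *If $a$ has an $e$-predecessor, then no point of $a+\mathbb R_+e$ has a $(-e)$-predecessor.*

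(b) *If $z$ ranges over a bounded set, then the predecessors of $Pz$, in all directions, form a bounded set.*

(c) *If $e\wedge(o-Pz)>0$ and $e\wedge Nz\ge0$, then $\sigma(z)\ne0$. The point $Pz$ has an $e$-predecessor if $\sigma(z)>0$, and a $(-e)$-predecessor if $\sigma(z)<0$.*

*Proof.* Two such predecessors would violate (P$_1$), which proves (a).

Define $\xi(s)$, $0\le s\le1$, by $H_s\xi(s)=(1-s)Pz$. Then $\xi(0)=z$ and $\xi(1)=0$. By (P$_2$), $\xi(s)$ is continuous in $(s,z)$. Every predecessor of $Pz$ lies on this curve, so (b) follows.

In (c) we have $z\ne0$. Put $g(s)=N\xi(s)+Pz-P\xi(s)$. For $s<1$ we have $g(s)=N\xi(s)/(1-s)\ne0$, and $\xi(s)$ is a predecessor of $Pz$ in the direction of $g(s)$. Also $g(1)=Pz-o\neq0$.

No two values of $g$ have opposite directions. For two parameters below $1$ this follows from (a). For the parameters $s$ and $1$ it follows from (P$_1$) applied to $\xi(s)$ and $0$. Hence the directions of $g$ fill an arc of length less than $\pi$. Since
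$$e\wedge g(1)<0\le e\wedge g(0),$$
we have $\sigma(z)=g(1)\wedge g(0)\ne0$. The arc contains $e$ if this number is positive, and $-e$ if it is negative. ∎

### 1.2. *Rotation of a Supporting Line*

Let $X$ be a positive field. By Lemma 1.1 the pair $(X,I)$ is admissible, and in this section predecessors refer to this pair. Define
$$\Psi(w)=\int_0^1w\wedge X(tw)\,dt,\qquad \Phi(w)=\Psi(w)-w\wedge X(w).$$
Use the identity $Aw\wedge h+w\wedge Ah=(\operatorname{tr}A)\,w\wedge h$, and integrate the derivative of $t\,h\wedge X(tw)$ over $[0,1]$. This gives
$$\Psi'(w)h=h\wedge X(w)+\nu(w)\,w\wedge h,\qquad \nu(w)=\int_0^1t\operatorname{tr}X'(tw)\,dt>0. \tag{1.1}$$

If $re$ is an $e$-predecessor of $a$, then
$$\Phi(re)=\int_0^ry(s)\,ds,\qquad\text{where }\ y(s)=e\wedge(X(se)-a). \tag{1.2}$$
By (P$_1$), the number $e\cdot X(se)$ increases strictly along the zeros of $y$. We obtain the following fact.

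(P$_3$) If $y(0)>0$ and $a$ has an $e$-predecessor, then the first positive zero $r$ of $y$ gives an $e$-predecessor $re$, and $\Phi(re)>0$.

Let $K$ be a nonempty compact convex set. Its supporting line with outer normal $n_\theta$ meets $K$ in a segment $[a^-(\theta),a^+(\theta)]$, possibly a point, where $a^+(\theta)-a^-(\theta)\in\mathbb R_+e_\theta$. The endpoints are extreme points of $K$. Recall that $a^+(\theta)$ tends to $a^+(\theta_0)$ as $\theta\downarrow\theta_0$, and to $a^-(\theta_0)$ as $\theta\uparrow\theta_0$.

The next lemma is the main tool of the paper.

LEMMA 1.3. *Let $\theta'<\theta''$. Assume that for $\theta'\le\theta<\theta''$,*
$$a^+(\theta)=X(w_\theta),\qquad e_\theta\wedge w_\theta>0,$$
*where the vectors $w_\theta$ are bounded. If $a^+(\theta')$ has an $e_{\theta'}$-predecessor $w'$ with $\Phi(w')>0$, then $a^-(\theta'')$ has an $e_{\theta''}$-predecessor $w''$ with $\Phi(w'')>\Phi(w')$.*

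*Proof.* Put $a(\theta)=a^+(\theta)$ for $\theta<\theta''$, and $a(\theta'')=a^-(\theta'')$. Consider the pairs $(\theta,w)$ such that $\theta\in[\theta',\theta'']$, $w$ is an $e_\theta$-predecessor of $a(\theta)$, and $\Phi(w)\ge\Phi(w')$.

This set is bounded by Lemma 1.2(b). It is closed, because $\Phi(0)=0$ and because, when $\theta_k\to\theta$, every limit point of $a(\theta_k)$ lies in $a(\theta)-\mathbb R_+e_\theta$. Let $(\theta_0,r_0e_{\theta_0})$ be any maximizer of $\Phi$ on it. It suffices to prove that $\theta_0=\theta''$. Suppose that $\theta_0<\theta''$, and write $e=e_{\theta_0}$ and $a=a(\theta_0)$. Rotate the coordinates so that $e=(1,0)$, and put
$$y(r,\theta)=e_\theta\wedge(X(re_\theta)-a(\theta)).$$

*Step 1.* We find $r_2>r_0$ such that, for $\theta=\theta_0$,
$$y(r_2,\theta)<0,\qquad e_\theta\cdot(X(re_\theta)-a(\theta))<0\ \text{ at every zero }r\in[0,r_2]\text{ of }y(\cdot,\theta). \tag{1.3}$$

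For $t\ge0$ let $w(t)$ solve $X(w)+tw=a$. This $C^1$ curve starts at $w_{\theta_0}$ in the open upper half-plane, never vanishes, and passes through $r_0e$. By Lemma 1.2(a) it misses the negative horizontal axis. Hence it first meets the horizontal axis at a point $w(t_1)=r_1e$ with $t_1,r_1>0$.

Every $e$-predecessor $re=w(t)$ of $a$ has $r\le r_1$. Otherwise, since $t\ge t_1$, the relation
$$X(re)-X(r_1e)=(t_1r_1-tr)e$$
would contradict (P$_1$). In particular $r_0\le r_1$. We have $e\cdot(X(re)-a)<0$ for all $r$ near $r_1$, and by (P$_1$) also at the zeros of $y(\cdot,\theta_0)$ below $r_1$. It remains to find $r_2>r_1$, arbitrarily close to $r_1$, with $y(r_2,\theta_0)<0$.

Let $(\gamma_1,\gamma_2)$ be the second row of $X'(r_1e)$. Differentiation gives
$$\dot w(t_1)=\frac{r_1}{\det(X'(r_1e)+t_1I)}\,(-\gamma_2-t_1,\ \gamma_1).$$
The determinant is positive and the curve arrives from above, so $\gamma_1\le0$. If $\gamma_1<0$, then $\partial_ry(r_1,\theta_0)<0$ and we are done.

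If $\gamma_1=0$, then $\gamma_2$ is an eigenvalue, so $\gamma_2>0$. For $t$ slightly below $t_1$ we then have $w(t)=(r_2,q)$ with $r_2>r_1$ and $q>0$. Since $\partial_2X_2>0$ near $r_1e$,
$$y(r_2,\theta_0)=X_2(r_2,0)-a_2<X_2(r_2,q)-a_2=-tq<0.$$

*Step 2.* By compactness and the right continuity of $a(\theta)$, (1.3) remains valid for $\theta$ slightly larger than $\theta_0$. Put $Y(r,\theta)=\int_0^ry(s,\theta)\,ds$. Since $a\in K$, we have $e_\theta\wedge(a-a(\theta))\ge0$, and so
$$Y(r_0,\theta)\ge\Psi(r_0e_\theta)-r_0e_\theta\wedge a.$$
At $\theta_0$ the right-hand side equals $\Phi(r_0e)$. By (1.1) its derivative there is
$$r_0|a-X(r_0e)|+r_0^2\,\nu(r_0e)>0.$$
Thus $Y(r_0,\theta)>\Phi(r_0e)>0$ for $\theta$ slightly larger than $\theta_0$.

Since $Y(0,\theta)=0$ and $y(r_2,\theta)<0$, the maximum of $Y(\cdot,\theta)$ on $[0,r_2]$ is attained at an interior zero $r$ of $y(\cdot,\theta)$. By (1.3), $re_\theta$ is an $e_\theta$-predecessor of $a(\theta)$. By (1.2), $\Phi(re_\theta)>\Phi(r_0e)$, which contradicts maximality. ∎

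### 1.3. *Convex Sets with Inward Extreme Points*

Assume that

(A$_1$) $T:\mathbb R^2\to\mathbb R^2$ is $C^1$, and every eigenvalue $\lambda$ of every $T'(x)$ satisfies $|\lambda-\frac12|<\frac12$.

Put $Q=I-T$. Both $T$ and $Q$ are positive fields, and
$$H_s=(1-s)T+sQ=sI+(1-2s)T=(1-s)I+(2s-1)Q.$$
By Lemma 1.1 the pair $(T,Q)$ is admissible.

For $\delta>0$ and any constant vector $v_0$ we may therefore define
$$v=Q+\delta T-v_0,\qquad X=T\circ v^{-1} \tag{1.4}$$
on the whole plane. The eigenvalues of $X'$ are $(\delta+\lambda^{-1}-1)^{-1}$, and $\operatorname{Re}\lambda^{-1}>1$. Hence $X$ is a positive field, and in (1.1) we have
$$0<\nu<1/\delta. \tag{1.5}$$

DEFINITION 1.4. Let $Z$ be nonempty and compact, and let $K=\operatorname{conv}T(Z)$. Every extreme point of $K$ is $Tz$ for a unique $z\in Z$. It is called *inward* if $n\cdot Qz\le0$ for every outer normal $n$ of $K$ at $Tz$.

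Since $Qz=z-Tz$, this holds in particular if $z\in K$.

THEOREM 1.1. *Under assumption* (A$_1$), *if all extreme points of $K=\operatorname{conv}T(Z)$ are inward, then $K$ is a single point.*

*Proof.* If $K$ is a nondegenerate segment, its endpoints violate (P$_1$). Suppose that $K$ has an interior point $x^0$.

Choose a smooth compactly supported function $\chi$ equal to $1$ on $Z$, and replace $T$ by $T+\gamma\chi\,(T-x^0)$. For small $\gamma>0$ this preserves (A$_1$). It replaces $K$ by a homothetic set, and it makes all the inequalities $n\cdot Qz\le0$ uniformly strict. Define $v$ and $X$ by (1.4), with $v_0=0$ and with $\delta$ so small that $n\cdot v(z)<0$ at every extreme point, for each of its unit outer normals. The hypothesis of Lemma 1.3 then holds for all $\theta$.

Choose $\theta'$ so that $X(0)$ lies strictly to the left of the supporting line of direction $e_{\theta'}$. By Lemma 1.2(c) for the pair $(X,I)$, an extreme point on this line has a predecessor in one of the directions $\pm e_{\theta'}$. After reflecting the plane if necessary, we may assume that $a^+(\theta')$ has an $e_{\theta'}$-predecessor.

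By (P$_3$) and Lemma 1.2(b), $\Phi$ attains a positive maximum on these predecessors. Lemma 1.3 with $\theta''=\theta'+2\pi$ gives an $e_{\theta'}$-predecessor of $a^-(\theta')$, hence of $a^+(\theta')$, with a larger value. This is a contradiction. ∎

We next allow exceptional extreme points that come from a fixed bounded set. Assume in addition that

(A$_2$) $T(0)=0$.

THEOREM 1.2. *Assume* (A$_1$) *and* (A$_2$), *and let $Z_0\supseteq D$ be a closed disc. Consider all compact sets $Z\supseteq Z_0$ such that $z\in K$ whenever $Tz$ is an extreme point of $K=\operatorname{conv}T(Z)$ and $z\notin Z_0$. The corresponding sets $K$ are uniformly bounded.*

*If $T$ is onto, the same conclusion holds with "$z\in K$" weakened to "$Tz$ is inward."*

*Proof.* Let $r_*=\min\{|H_s\xi|:|\xi|=1,\ 0\le s\le1\}>0$. Each $H_s$ maps the open unit disc onto a set containing the open disc of radius $r_*$. Hence every $K$ contains $r_*D$, and
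$$|Q\xi+\lambda T\xi|\ge r_*\qquad(|\xi|\ge1,\ \lambda\ge0). \tag{1.6}$$

Suppose that the assertion fails. The sets $Z$ under consideration are closed under finite unions. So there is an increasing sequence $K_m$ whose union has unbounded closure $K_\infty$. Choose $R_m\to\infty$ so slowly that every point of $K_\infty\cap R_m^2D$ is within distance $1$ of $K_m$. Below, $m$ is large, we pass to subsequences when needed, and we usually omit the index $m$.

*Step 1: choice of a boundary arc.* By Lemma 1.2(c), $\sigma(z)=Tz\wedge Qz$ is nonzero at every inward extreme point. A point of $K_m$ of largest norm is such a point, and its norm exceeds $R_m$. After a reflection we may assume that $\sigma>0$ there.

By Theorem 1.1 some extreme point belongs to $T(Z_0)$. Move counterclockwise from the point of largest norm to the first such extreme point $b$. It exists because the extreme points of a planar compact convex set form a closed set.

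We have $\sigma>0$ at all extreme points of this arc before $b$. Otherwise, since $\sigma$ is continuous and nonzero on them, there would be an edge with $\sigma>0$ at its initial point and $\sigma<0$ at its final point. Lemma 1.2(a) and (c) exclude this.

Let $p$ be the last extreme point of the arc with $L:=|p|\ge R_m$. Let $e_{\theta'}$ be the forward tangent direction at $p$, and let $\theta''\ge\theta'$ be the first angle whose supporting line contains $b$. The later extreme points of the arc have norm less than $R_m$. Consequently $e_{\theta'}\cdot p\le0$, and every supporting line with $\theta\in[\theta',\theta'']$ touches $K_m$ in $R_mD$. Let $W\ge r_*$ be the largest distance of these lines from the origin.

Call $d$ a recession vector if $\mathbb R_+d\subseteq K_\infty$. For such a vector with $|d|\le1$, the choice of $R_m$ gives
$$n_\theta\cdot d\le(R_m+1)/R_m^2\qquad(\theta'\le\theta\le\theta''). \tag{1.7}$$
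Write $W=n_\theta\cdot a$ with $\theta\in[\theta',\theta'']$ and $a\in K_m\cap R_mD$. Every limit point of $a/R_m$ is a recession vector, so (1.7) implies that $W/R_m\to0$. Therefore
$$W/L\to0. \tag{1.8}$$

*Step 2: shortening the arc.* Write $b=Tz_b$. We may assume that $\theta'\to\bar\theta$. We claim that we can arrange that
$$\lim(\theta''-\theta')<\pi,\qquad z_b\text{ is bounded}. \tag{1.9}$$
Since $z_b\in Z_0$, only the case $\liminf(\theta''-\theta')\ge\pi$ needs attention.

Put $e=e_{\bar\theta}$ and $n=n_{\bar\theta}$. In this case (1.7) shows that the only unit recession vector is $-e$. Hence $A=\sup_{K_\infty}e\cdot x$ is finite. Fix $\beta\in(0,\pi/2)$ with $A\sin\beta<r_*$. Replace $\theta''$ by $\theta'+\beta$ and $b$ by $a^+(\theta'+\beta)$, keeping $W$ unchanged. Now
$$n_{\theta''}\to n\cos\beta+e\sin\beta,\qquad n_{\theta''}\cdot b\ge r_*.$$
The new points $b$ are bounded, for otherwise $b/|b|\to-e$ along a subsequence, contrary to these relations. Their limit $\bar b$ satisfies $(n\cdot\bar b)\cos\beta\ge r_*-A\sin\beta>0$.

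If $T$ is onto, it is a homeomorphism, so $z_b$ is bounded. In the other case $z_b\in K_m$. If $|z_b|\to\infty$, then $z_b/|z_b|\to-e$, and
$$\sigma(z_b)/|z_b|=b\wedge z_b/|z_b|\to-n\cdot\bar b<0.$$
This contradicts Step 1, and (1.9) is proved.

*Step 3: the field at $p$.* Write $p=Tz$. The angle $\varphi\le\pi/2$ between $e_{\theta'}$ and $-p$ satisfies $\sin\varphi\le W/L$. Since $e_{\theta'}\wedge Qz\ge0$ and $p\wedge Qz>0$, the vector $Qz$ lies in this angle. Choose $\lambda\ge0$ so that $Qz+\lambda p$ is orthogonal to $p$. Then (1.6) gives $|Qz|\sin\varphi\ge r_*$, that is,
$$|Qz|\ge r_*L/W\to\infty. \tag{1.10}$$
It follows that $(p-T\xi)\cdot(Qz-Q\xi)<0$ for all $\xi\in D$. By (P$_1$) these two vectors are never parallel. Since $\sigma(z)>0$ and $D$ is connected,
$$(p-T\xi)\wedge(Qz-Q\xi)>0\qquad(\xi\in D). \tag{1.11}$$

*Step 4: a large value of $\Phi$.* By (1.9) there are a vector $c$ with $|c|=r_*/2$ and a number $\eta>0$, both independent of $m$, such that $n_\theta\cdot c\ge\eta$ on $[\theta',\theta'']$. Take $\xi_*\in D$ with $Q\xi_*=c$, and put $o=T\xi_*$. Fix $\kappa>0$ with
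$$\kappa\le r_*/4,\qquad \kappa|o|<r_*^2/4,\qquad \kappa(1+|o|/r_*)<\eta.$$
Use (1.4) with
$$\delta=\kappa/W\le1,\qquad v=Q-c+\delta(T-o).$$
Then $X(0)=o$. From now on predecessors refer to $(X,I)$.

If $T\zeta$ is an inward extreme point with outer normal $n_\theta$, $\theta\in[\theta',\theta'']$, then
$$e_\theta\wedge v(\zeta)=-n_\theta\cdot v(\zeta)\ge\eta-\delta(W+|o|)>0. \tag{1.12}$$
By (1.10), $\delta L\le|Qz|/4$. So the direction of $v(z)$ differs by $o(1)$ from that of $-p$, and hence from $e_{\theta'}$. Together with (1.12) this gives
$$e_\theta\wedge v(z)>0\qquad(\theta'-\pi/2\le\theta\le\theta'). \tag{1.13}$$

Let $e=e_{\theta'-\pi/2}$. By (1.6), $|w|\le r_*/4$ implies $X(w)\in T(D)$. Therefore
$$e\wedge(X(re)-p)\ge L/2\qquad(0\le r\le r_*/4).$$
Moreover $(p-o)\wedge v(z)>0$ by (1.11). Lemma 1.2(c), (P$_3$), and (1.2) give an $e$-predecessor of $p$ at which $\Phi\ge r_*L/8$.

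Apply Lemma 1.3 to the one-point set $\{p\}$ on $[\theta'-\pi/2,\theta']$, using (1.13). If $\theta'<\theta''$, apply it again to $K_m$ on $[\theta',\theta'']$, using (1.12). We obtain a predecessor $w$ of $b$ with
$$\Phi(w)\ge r_*L/8. \tag{1.14}$$

*Step 5: an upper bound.* We have $X(w)+tw=Tz_b$ for some $t\ge0$. With $\xi=v^{-1}(w)$ and $s=t/(1+t+t\delta)$, this equation reads
$$H_s\xi=(1-s-s\delta)Tz_b+s(Q\xi_*+\delta T\xi_*).$$
It is solvable for all $0\le\delta\le1$, all $0\le s\le1/(1+\delta)$, and all $z_b$. Indeed, the solution is $z_b$ if $s=0$ and $\xi_*$ if $s=1$, and otherwise $H_s$ is onto. By (P$_2$), compactness, and (1.9), $\xi$ is bounded independently of $m$.

Integrate (1.1) along the image under $v$ of the segment $[\xi_*,\xi]$. This path joins $0$ to $w$. The path, its length, and the values of $X$ on it are bounded independently of $m$. By (1.5),
$$\Phi(w)\le C/\delta=CW/\kappa,$$
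with $C$ independent of $m$. This contradicts (1.8) and (1.14). ∎

## 2

### 2.1. *Existence of Convex Liapunov Functions*

Let $U$ be an open convex set containing $0$, and let $S:U\to U$ be continuous, with $S(0)=0$.

DEFINITION 2.1. A *convex Liapunov function* of $S$ on $U$ is a convex $C^\infty$ function $V:U\to\mathbb R_+$ with compact sublevel sets, such that $V(0)=0$ and $V(Sx)<V(x)$ for $x\ne0$.

In the following conditions $\Omega$ denotes a nonempty compact convex subset of $U$.

(B$_1$) If $\Omega\subseteq\operatorname{conv}S(\Omega)$, then $\Omega=\{0\}$;

(B$_2$) For every compact $B\subset U$, the sets $\Omega$ with $\Omega\subseteq\operatorname{conv}(B\cup S(\Omega))$ lie in a common compact subset of $U$.

LEMMA 2.1. *Under assumptions* (B$_1$) *and* (B$_2$), *$S$ has a convex Liapunov function on $U$.*

*Proof.* We first construct compact convex sets $C_j$, $j\in\mathbb Z$, such that
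$$C_j\subseteq C_{j+1},\qquad S(C_{j+1})\subseteq\operatorname{int}C_j,\qquad \bigcap C_j=\{0\},\qquad \bigcup\operatorname{int}C_j=U. \tag{2.1}$$

For compact convex $B\subset U$ containing $0$, let $K(B)$ be the closed convex hull of the union of all the sets $\Omega$ in (B$_2$). It is the largest such set, and maximality gives
$$K(B)=\operatorname{conv}(B\cup S(K(B))).$$
As $B$ decreases to $\{0\}$, the sets $K(B)$ decrease to a set $\Omega\subseteq\operatorname{conv}S(\Omega)$, which is $\{0\}$ by (B$_1$). Hence there are compact convex neighborhoods $B_n$ of $0$, $n\in\mathbb Z$, with $K(B_n)\subseteq\operatorname{int}B_{n+1}$, which shrink to $\{0\}$ as $n\to-\infty$ and exhaust $U$ as $n\to\infty$.

For $\eta_n>0$ put
$$\Gamma_n(\Omega)=\operatorname{conv}(B_n\cup S(\Omega))+\eta_nD.$$
Let $A_n$ be the largest compact convex $\Omega\subseteq B_{n+2}$ with $\Omega\subseteq\Gamma_n(\Omega)$. As $\eta_n\downarrow0$, both $A_n$ and $\Gamma_n(A_n)$ decrease to $K(B_n)$. Fix $\eta_n$ so that $\Gamma_n(A_n)\subseteq B_{n+1}$. Maximality then gives $A_n=\Gamma_n(A_n)$, so
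$$B_n\cup S(A_n)\subseteq\operatorname{int}A_n,\qquad A_n\subseteq A_{n+1}\subseteq B_{n+2}.$$

Put $E_0=A_{n+1}$ and $E_{i+1}=E_i\cap\Gamma_n(E_i)$. By induction, $E_i\supseteq A_n$ and $S(E_i)\subseteq\operatorname{int}E_{i+1}$. The intersection $E$ of the $E_i$ satisfies $E\subseteq\Gamma_n(E)$, so it equals $A_n$. Therefore $S(E_i)\subseteq\operatorname{int}A_n$ for some $i$. Joining the finite chains $A_n\subseteq E_i\subseteq\dots\subseteq E_0=A_{n+1}$ gives (2.1).

Choose $\lambda_j\in(0,1)$ with $S(C_{j+1})\subseteq\lambda_jC_j$ and $\lambda_j\to1$ as $j\to\infty$. There is a smooth convex function $g_j\ge0$ on $\mathbb R^2$ that vanishes on $\lambda_jC_j$ and is at least $1$ outside $C_j$. To obtain it, mollify the distance from a small convex neighborhood of $\lambda_jC_j$, and multiply by a constant.

We set $V=\sum_j c_jg_j$, with positive coefficients chosen as follows. Put $c_0=1$. For $i=-1,-2,\dots$ take $c_i\le c_{i+1}$ so small that $c_i\max_{C_0}g_i<2^ic_{i+1}$, and that the sum over negative indices converges locally uniformly with all derivatives. Then
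$$c_j>\sum_{i<j}c_i\max_{C_j}g_i \tag{2.2}$$
for $j\le0$. For $j=1,2,\dots$ choose $c_j\ge j$ so that (2.2) holds.

The sum over positive indices is locally finite on $U$. Thus $V$ is smooth and convex, and $V(0)=0$. Its sublevel sets are compact, because $V\ge c_j$ outside $C_j$. If $x\in C_{j+1}\setminus C_j$, then $g_i(Sx)=0$ for all $i\ge j$, and (2.2) gives $V(Sx)<c_j\le V(x)$. ∎

Assume now that

(C$_1$) $f:\mathbb R^2\to\mathbb R^2$ is $C^1$ and satisfies (L);

(C$_2$) $0<\alpha\le1/2$.

Our main result is the following.

THEOREM 2.1. *Under assumptions* (C$_1$) *and* (C$_2$), *the map $T=(1-\alpha)I+\alpha f$ has a convex Liapunov function on $U=\operatorname{conv}T(\mathbb R^2)$. If $\alpha<1/2$, then $U=\mathbb R^2$.*

*Proof.* The eigenvalues of $T'$ satisfy $|\lambda-(1-\alpha)|<\alpha$, so (A$_1$) and (A$_2$) hold. The set $U$ is open because $T$ is an open map. If $\alpha<1/2$, then $T-(1-2\alpha)I$ is a positive field, so $T$ is onto by Lemma 1.1.

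We check the conditions of Lemma 2.1 for $S=T$. If $\Omega\subseteq\operatorname{conv}T(\Omega)$, Theorem 1.1 with $Z=\Omega$ shows that $\Omega$ consists of one fixed point of $T$. This point is $0$, since $Q$ is injective. Thus (B$_1$) holds.

A compact set $B\subset U$ lies in $\operatorname{conv}T(Z_0)$ for some closed disc $Z_0\supseteq D$. If $\Omega\subseteq\operatorname{conv}(B\cup T(\Omega))$, then Theorem 1.2 applies to $Z=\Omega\cup Z_0$. It gives $\Omega\subseteq RD$, with $R$ independent of $\Omega$. Hence $\Omega\subseteq\operatorname{conv}(B\cup T(RD))$, which is a compact subset of $U$. Thus (B$_2$) holds. ∎

*Remark* 1. If $\sup\rho(f')<1$, then $I-f$ and $I+f$ are onto by Lemma 1.1. In this case a fixed point exists automatically, and $U=\mathbb R^2$ also for $\alpha=1/2$. Without the uniform bound we do not claim that, for $\alpha=1/2$, the function can be chosen on the whole plane.

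*Remark* 2. The Liapunov functions $\|Px\|$ used in [3] do not suffice here. The map $f(x)=(x_2^3,0)$ has $\rho(f')=0$, but $\|Tx\|/\|x\|$ is unbounded in every norm.

### 2.2. *Convergence of Relaxed and Multistep Methods*

Consider the nonstationary process
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kf(x_k),\qquad 0\le\alpha_k\le\alpha,\qquad \sum\alpha_k=\infty. \tag{2.3}$$
Consider also, for fixed $0<\alpha'\le\alpha$, the point-to-set process
$$x_{k+1}\in\sum_{i=0}^ka_{ki}\{(1-t)x_i+tf(x_i):\alpha'\le t\le\alpha\}\qquad(k\ge l-1), \tag{2.4}$$
with initial points $x_0,\dots,x_{l-1}$. Here $a_{ki}\ge0$, $\sum_ia_{ki}=1$, and $a_{ki}\to0$ as $k\to\infty$ for each fixed $i$. The last condition is automatic for processes with bounded memory.

THEOREM 2.2. *Under assumptions* (C$_1$) *and* (C$_2$), *every sequence generated by* (2.3) *or* (2.4) *from initial points in $U$ converges to $0$.*

*Proof.* Let $V$ be given by Theorem 2.1, and put $\Delta=V-V\circ T$. This function is continuous, and positive except at $0$. By convexity,
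$$V((1-t)x+tf(x))\le V(x)-(t/\alpha)\Delta(x)\qquad(x\in U,\ 0\le t\le\alpha).$$
Both processes therefore stay in a compact sublevel set of $V$.

In (2.3) the values $V(x_k)$ decrease and $\sum\alpha_k\Delta(x_k)<\infty$. Hence $0$ is an accumulation point, and $V(x_k)\to0$.

In (2.4) we have $V(x_{k+1})\le\sum_ia_{ki}V_1(x_i)$, where $V_1=V-(\alpha'/\alpha)\Delta$. Choose an accumulation point $\bar x$ with $V_1(\bar x)=\limsup V_1(x_k)$. Then
$$V(\bar x)\le\limsup V(x_k)\le V_1(\bar x).$$
This forces $\bar x=0$, and so $V(x_k)\to0$. ∎

COROLLARY. *Under assumptions* (C$_1$) *and* (C$_2$), *the iteration $x_{k+1}=(1-\alpha)x_k+\alpha f(x_k)$ converges to $0$ for every $x_0\in\mathbb R^2$.*

Indeed, $x_1\in U$. The following example shows that the bound $1/2$ is exact.

EXAMPLE 2.1. Let $1/2<\alpha\le1$. We construct a real analytic $f$, with $f(0)=0$ and $\sup\rho(f')<1$, for which $(1-\alpha)I+\alpha f$ has a cycle of period three.

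Identify $\mathbb R^2$ with $\mathbb C$, keeping the dot for the real inner product. Put $\omega=e^{2\pi i/3}$ and
$$\mu=\frac{1-\bar\omega}{2\alpha-1+\bar\omega},\qquad \Lambda(x)=\log\sum_{j=0}^2\exp(\omega^j\cdot x),\qquad F(x)=\kappa(\varepsilon x+i\nabla\Lambda(x)),$$
where $\kappa,\varepsilon>0$. Note that $\pi/2\le\arg\mu<5\pi/6$.

The Hessian of $\Lambda$ is positive definite and bounded, and $\nabla\Lambda(0)=0$. The eigenvalues $\kappa(\varepsilon\pm i\sqrt{\det\Lambda''})$ of $F'$ lie in a compact subset of the open right half-plane. By Lemma 1.1, $f=2(I+F)^{-1}-I$ is defined everywhere. It is analytic, it fixes $0$, it commutes with multiplication by $\omega$, and $\sup\rho(f')<1$.

Since $x\cdot\nabla\Lambda(x)>0$ for $x\neq0$, the function $\arg(F(x)/x)\in(0,\pi)$ is continuous there. It is less than $\pi/2$ on the positive real axis. If $x=Re^{-i\varphi}$ with $0<\varphi<\pi/3$, then $\nabla\Lambda(x)\to1$ as $R\to\infty$. Choosing $\varphi$ close to $\pi/3$, then $R$ large, and then $\varepsilon$ small, we make $\arg(F(x)/x)>\arg\mu$.

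By continuity and a suitable choice of $\kappa$, we get $F(x)=\mu x$ for some $x\ne0$. For $z=(1+\mu)x\ne0$ we then have $f(z)=(1-\mu)x$, and
$$(1-\alpha)z+\alpha f(z)=(1-(2\alpha-1)\mu)x=\bar\omega z.$$
By symmetry, $z,\bar\omega z,\bar\omega^2z$ is a cycle.

EXAMPLE 2.2. In dimension three no $\alpha\in(0,1)$ suffices. The map
$$f(x,y,z)=(z(x+yz)^2,\,-(x+yz)^2,\,0),$$
taken from [5], has a nilpotent Jacobian. Put $s=1-\alpha$. The sequence $(As^{-k},Bs^{-2k},s^k)$ is an orbit of $sI+\alpha f$ if
$$A=\frac{\alpha s}{1-s^2}\,q^2,\qquad B=-\frac{\alpha s^2}{1-s^3}\,q^2,\qquad A+B=q.$$
Since $s/(1-s^2)>s^2/(1-s^3)$, these equations have a solution with $q\ne0$. The corresponding orbit is unbounded.

### 2.3. *Differential Equations and Implicit Methods*

The same theory strengthens the planar Markus–Yamabe theorem for the equation $\dot x=-F(x)$.

THEOREM 2.3. *Let $F$ be a positive field on $\mathbb R^2$ with $F(0)=0$. There is a convex $C^\infty$ function $V:\mathbb R^2\to\mathbb R_+$, vanishing only at $0$ and tending to infinity with $|x|$, such that*
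$$\nabla V(x)\cdot F(x)>0\qquad(x\ne0).$$

*Proof.* The eigenvalue condition is open. So there is a continuous function $0<\varepsilon(x)\le1/2$ such that $F'(x)A^{-1}$ has its eigenvalues in the open right half-plane whenever $\|A-I\|\le\varepsilon(x)$. A partition of unity with sufficiently small positive coefficients gives a smooth $h>0$ with
$$h\|F'\|+|F|\,|\nabla h|\le\varepsilon.$$

Put $S=I-hF$. Since $\|S'-I\|\le\varepsilon\le1/2$, this is a diffeomorphism of the plane, and $G=F\circ S^{-1}$ is a positive field. By Lemma 1.1, $T=(I+G)^{-1}$ is a diffeomorphism of the plane. It satisfies (A$_1$) and (A$_2$), and $Q=I-T=G\circ T$.

If $Tz=Sx$, then
$$Qz=F(x)=(x-Sx)/h(x).$$
Hence an extreme point $Sx$ of a convex set is inward whenever $x$ belongs to that set. Theorem 1.1 with $Z=T^{-1}S(\Omega)$, together with the injectivity of $F$, now gives (B$_1$) for $S$ on $U=\mathbb R^2$. The second part of Theorem 1.2, with $Z=Z_0\cup T^{-1}S(\Omega)$ and $T(Z_0)\supseteq B$, gives (B$_2$).

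Let $V$ be the function given by Lemma 2.1. By convexity, for $x\ne0$,
$$h(x)\,\nabla V(x)\cdot F(x)\ge V(x)-V(Sx)>0.\qquad∎$$

COROLLARY 1. *Let $F$ be as in Theorem* 2.3, *and let $h_k>0$ with $\sum h_k=\infty$. For every $x_0$, the backward Euler scheme*
$$x_{k+1}+h_kF(x_{k+1})=x_k$$
*defines a unique sequence, and this sequence converges to $0$.*

*Proof.* Existence and uniqueness follow from Lemma 1.1. Convexity gives
$$V(x_k)\ge V(x_{k+1})+h_k\nabla V(x_{k+1})\cdot F(x_{k+1}),$$
and we conclude as for (2.3). ∎

COROLLARY 2. *Let $F$ be as in Theorem* 2.3, *and let $c_{ij}(t)\ge0$ be continuous scalar functions. Every solution of*
$$\dot x_i=-F(x_i)+\sum_{j=1}^Nc_{ij}(t)(x_j-x_i),\qquad x_i\in\mathbb R^2,\quad i=1,\dots,N,$$
*tends to $0$.*

*Proof.* Put $M(t)=\max_iV(x_i(t))$. At a maximizing index $i$,
$$\nabla V(x_i)\cdot(x_j-x_i)\le V(x_j)-V(x_i)\le0.$$
So the upper right derivative of $M$ is at most $-\min\{\nabla V\cdot F:V=M\}$. Hence $M$ is nonincreasing, and the solution exists for all positive times. The minimum is bounded away from zero while $M$ stays in a compact subset of $(0,\infty)$. Therefore $M(t)\to0$. ∎
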